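# A Converse to the Comparison Theorem for Block Composite Likelihoods

Claude

*Autonomous unpublished manuscript*

## Abstract

Liang and Jordan (2008) proved that a one-component composite likelihood is at least as efficient as any composite likelihood whose neighborhoods it contains. We determine how far this extends to several components. We consider fixed weightings of block conditional likelihoods in well-specified exponential families, with arbitrary finite alphabets and positive base measures. We list all pairs of weightings for which the first is never worse than the second, both in asymptotic covariance and in its determinant. The proofs rest on a realization theorem: every positive definite matrix satisfying the orthogonality relations of nested conditioning is the covariance of the block scores in some pairwise Markov random field. It also follows that the efficiencies of block pseudolikelihood at block sizes $1,\dots,\ell-1$, on $\ell$ variables, can be any prescribed numbers in $(0,1)$.

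## 1. Introduction

A model for structured prediction can be trained by maximizing the probability of all its variables, of the outputs given the input, or of small blocks given everything else. These criteria can also be mixed. Liang and Jordan (2008) treated them as composite likelihoods and ranked the generative, discriminative and pseudolikelihood estimators, in that order, when the model is correct.

The intuition is that predicting larger parts of the data reveals more about the parameters. Their comparison theorem makes this precise when the better estimator has a single component, and they point out that it does not apply otherwise. It therefore cannot compare pseudolikelihoods with different block sizes, or say whether adding a likelihood term to a pseudolikelihood helps.

Our general result (Theorem 1) describes the possible second moments of block conditional scores. From it we obtain three specific conclusions. They concern well-specified models on a fixed number of variables, whose finite alphabets and base measure may vary.

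- **Generalized variance.** One weighting is never worse than another exactly when it rescales whole layers of the other's blocks, subject to a hazard-rate condition, and adds only blocks that contain all of the other's (Theorem 2). The same condition governs one-parameter models.
- **Covariance.** Two distinct weightings are ordered in every model in exactly two cases (Theorem 3). In the first, every block of one contains every block of the other, which is essentially the case of Liang and Jordan. In the second, both use the same chain of nested blocks and their weights have proportional odds.
- **Block size.** For any covariance matrices strictly larger than that of maximum likelihood, one for each smaller block size, some model attains them all at once. In that model, reweighting blocks of a given size does not help (Theorem 4).

## 2. Estimators and Neighborhoods

### 2.1. Composite Likelihood Estimators

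Let $z=(z_1,\dots,z_\ell)$, with each variable in a finite alphabet. A *model* is a family
$$p_\theta(z)\propto \nu(z)\exp\{\theta^\top\phi(z)\},\qquad \theta\in\mathbb R^d,\quad \nu>0,$$
together with a true parameter $\theta^*$. We observe $n$ independent draws from $p_{\theta^*}$. The model is *pairwise* if $\nu$ is a product of functions of at most two variables and $\phi$ is a sum of functions of single variables.

A *block* is a nonempty set $S\subseteq[\ell]$. A *design* is a probability vector $a=(a_S)$ on blocks, and its blocks are those with $a_S>0$. It defines the estimator
$$\hat\theta_a=\arg\max_\theta\sum_S a_S\,\hat{\mathbb E}\log p_\theta(z_S\mid z_{-S}).$$
The neighborhood of $z$ for block $S$ consists of the configurations that agree with $z$ outside $S$. The generative estimator uses the block $[\ell]$, the discriminative estimator uses the block of outputs, and pseudolikelihood (Besag, 1975) uses singletons.

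### 2.2. Scores and Projections

The score of block $S$ at $\theta^*$ is $u_S=\phi-\mathbb E[\phi\mid z_{-S}]$. Put
$$G_{ST}=\mathbb E\,u_Su_T^\top,\qquad \Gamma_a=\sum_S a_SG_{SS},\qquad J_a=\sum_{S,T}a_Sa_TG_{ST}.$$
If the sensitivity $\Gamma_a$ is nonsingular, then $\sqrt n(\hat\theta_a-\theta^*)$ is asymptotically normal with covariance
$$\Sigma_a=\Gamma_a^{-1}J_a\Gamma_a^{-1}$$
(Lindsay, 1988; Liang & Jordan, 2008). When we compare $a$ and $b$, "every model" means every model on $\ell$ variables in which both sensitivities are nonsingular.

A *projection system* consists of a finite-dimensional Euclidean space $E$, a linear map $V:\mathbb R^d\to E$, and orthogonal projections $P_S$ with $P_S\preceq P_T$ whenever $S\subseteq T$. It defines $G_{ST}=V^\top P_SP_TV$. Writing $A=\sum a_SP_S$, and likewise $B=\sum b_SP_S$, we have
$$\Sigma_a=\Sigma(A):=(V^\top AV)^{-1}\,V^\top A^2V\,(V^\top AV)^{-1}.$$
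Every model gives a projection system, with $E=L^2(p_{\theta^*})$, $Vt=t^\top\phi$ and $P_S=I-\mathbb E[\,\cdot\mid z_{-S}]$.

## 3. Asymptotic Analysis

We first show that every projection system can be approximated by a model. This lets us test a proposed comparison on matrices of size two or three. We then prove that the comparisons surviving these tests hold in general.

### 3.1. The Possible Score Covariances

Call a symmetric matrix $G=(G_{ST})$, with $d\times d$ entries indexed by pairs of blocks, *nested* if
$$G_{ST}=G_{SS}\quad\text{whenever }S\subseteq T.$$
The matrix of any projection system is nested and positive semidefinite. Up to closure, models satisfy no other constraint.

**Theorem 1 (Realization).** *For all $\ell,d\ge1$, every positive definite nested matrix is the covariance of the block scores in a pairwise model. Every positive semidefinite nested matrix is a limit of such covariances.*

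The proof is in the Appendix. Since $\Sigma_a$ is continuous in $G$ where $\Gamma_a$ is nonsingular, we obtain the following principle. If $\Sigma_a\preceq\Sigma_b$ fails in a projection system with nonsingular sensitivities, then it fails in a pairwise model with the same $d$.

Most of our test systems are diagonal. An *up-set* is a family of blocks closed under taking supersets. Given up-sets $\mathcal F_1,\dots,\mathcal F_m$, the projections $P_S=\operatorname{diag}(\mathbf 1[S\in\mathcal F_k])$ on $\mathbb R^m$ are monotone in $S$, and
$$A=\operatorname{diag}(a(\mathcal F_k)),\qquad B=\operatorname{diag}(b(\mathcal F_k)).\tag{1}$$

### 3.2. Comparing Generalized Variances

Fix a design $b$, and let $U$ be the union of its blocks. Join two of its blocks if neither contains the other, and call the connected components *layers*.

A block of $b$ outside a layer is comparable with every member of that layer, and it cannot lie between two incomparable members. By connectivity it lies above the whole layer or below it. The layers can therefore be numbered $L_1,\dots,L_r$ so that every member of $L_i$ is properly contained in every member of $L_j$ for $i<j$. For a second design $a$ and $1\le i\le r+1$, put
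$$\alpha_i=1-a(L_1\cup\dots\cup L_{i-1}),\qquad \beta_i=1-b(L_1\cup\dots\cup L_{i-1}).$$

**Theorem 2 (Comparison of generalized variances).** *The following are equivalent.*

1. *$\Sigma_a\le\Sigma_b$ in every model with $d=1$.*
2. *$\det\Sigma_a\le\det\Sigma_b$ in every model.*
3. *All three of these conditions hold:*
   - *(H1) Each block of $a$ is a block of $b$ or contains $U$.*
   - *(H2) The ratio $a_S/b_S$ is constant on each layer.*
   - *(H3) $\alpha_1/\beta_1\le\dots\le\alpha_r/\beta_r$.*

Condition (H3) is a hazard-rate ordering along the layers. For sufficiency we use a fact about weighted least squares. After a change of variables it follows from Proposition 1 and Corollary 1 of Bryan, Zhou and Li (2024). The Appendix gives a short proof.

**Lemma 1.** *Let $V$ have full column rank. Let $A,D$ be positive diagonal matrices with $(A_{kk}-A_{ll})(D_{kk}-D_{ll})\ge0$ for all $k,l$. Then $\det\Sigma(A)\le\det\Sigma(AD)$.*

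**Proof of Theorem 2.** Statement 2 contains statement 1.

*1 implies 3.* Take up-sets $\mathcal F,\mathcal H$ with $b(\mathcal F)>0$. Use (1) with $V=(1,\sqrt x)^\top$, so that
$$\Sigma_a=\frac{a(\mathcal F)^2+x\,a(\mathcal H)^2}{(a(\mathcal F)+x\,a(\mathcal H))^2}.$$
We must have $a(\mathcal F)>0$. Otherwise, taking $\mathcal H$ to be all blocks gives $\Sigma_a=1/x$, whereas $\Sigma_b\to1$ as $x\to0$.

With $t=a(\mathcal H)/a(\mathcal F)$ we now have $\Sigma_a=1+x((1-t)^2-1)+O(x^2)$. Comparing with the same expansion for $b$ gives
$$\left|1-\frac{a(\mathcal H)}{a(\mathcal F)}\right|\le\left|1-\frac{b(\mathcal H)}{b(\mathcal F)}\right|\qquad\text{whenever }b(\mathcal F)>0.\tag{2}$$

Suppose $b_S=0$ and $U\not\subseteq S$. The up-sets $\mathcal F=\{T:T\not\subseteq S\}$ and $\mathcal H=\mathcal F\cup\{S\}$ have equal, positive $b$-mass. By (2), $a_S=0$. This is (H1).

Let $\mathcal F_i$ consist of the blocks containing some member of $L_i\cup\dots\cup L_r$. Then $b(\mathcal F_i)=\beta_i$, and $a(\mathcal F_i)=\alpha_i$ by (H1). For $i<r$, applying (2) to $\mathcal F_i,\mathcal F_{i+1}$ gives $\alpha_{i+1}/\alpha_i\ge\beta_{i+1}/\beta_i$. This is (H3).

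For (H2), let $S,T$ be incomparable blocks of $b$. In $\mathbb R^2$, let $P_S,P_T$ project onto lines meeting at $45^\circ$. Put $P_R=I$ if $R$ is contained in neither $S$ nor $T$, and $P_R=0$ for all remaining blocks. These projections are monotone.

The matrix $B$ is positive definite. Let $V$ be a unit eigenvector of it, so that $\Sigma_b=1$. If $(a_S,a_T)$ is not a multiple of $(b_S,b_T)$, then $V$ is not an eigenvector of $A$, because $P_S$ and $P_T$ have no common eigenvector. Hence $V^\top AV>0$, and strict Cauchy–Schwarz gives $\Sigma_a>1$, a contradiction. Connectivity of the layers now yields (H2).

*3 implies 2.* Work in any projection system. Let $U_i$ be the union of the members of $L_i$, with $U_0=\emptyset$ and $P_\emptyset=0$. Each $S\in L_i$ satisfies $U_{i-1}\subseteq S\subseteq U_i$. Decompose $E$ orthogonally into
$$E_i=\operatorname{range}(P_{U_i}-P_{U_{i-1}})\quad(1\le i\le r),\qquad E_\infty=\ker P_U.$$

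For $S\in L_i$, the projection $P_S$ is the identity on the earlier summands, preserves $E_i$, and vanishes on the later ones. For $S\supseteq U$, it is the identity on $E_1,\dots,E_r$ and preserves $E_\infty$.

Let $M_i$ be the restriction of $\sum_{S\in L_i}b_SP_S/b(L_i)$ to $E_i$, so that $0\preceq M_i\preceq I$. By (H1) and (H2), on $E_i$,
$$A=\alpha_{i+1}I+(\alpha_i-\alpha_{i+1})M_i,\qquad B=\beta_{i+1}I+(\beta_i-\beta_{i+1})M_i.$$
On $E_\infty$ we have $B=0$ and $0\preceq A\preceq\alpha_{r+1}I$. Thus $A$ and $B$ have a common orthonormal eigenbasis. Their eigenvalue pairs $(\alpha,\beta)$ lie on the polygonal path through
$$(0,0),\ (\alpha_{r+1},0),\ (\alpha_r,\beta_r),\ \dots,\ (\alpha_1,\beta_1).$$

Condition (H3) gives $\alpha_r>0$, so $\alpha=0$ only at the origin. Delete the coordinates with $\alpha=0$, which affect neither estimator. Along the path, $\alpha$ is nondecreasing. So is $\beta/\alpha$, because it is monotone on each segment and (H3) orders its values at the vertices.

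Lemma 1 with $D=A^{-1}B+\varepsilon I$ gives $\det\Sigma(A)\le\det\Sigma(B+\varepsilon A)$. Let $\varepsilon\to0$. ∎

### 3.3. Comparing Covariances

A second parameter destroys most of these comparisons if we ask for improvement in every direction.

**Theorem 3 (Comparison of covariances).** *We have $\Sigma_a\preceq\Sigma_b$ in every model if and only if one of the following holds:*

- *(C1) $a=b$.*
- *(C2) Every block of $a$ contains every block of $b$.*
- *(C3) Both designs have the same blocks $S_1\subsetneq\dots\subsetneq S_r$, and for some $\kappa\in(0,1)$,*
$$\frac{1-\alpha_i}{\alpha_i}=\kappa\,\frac{1-\beta_i}{\beta_i}\qquad(1\le i\le r).$$

*Otherwise the inequality fails in a pairwise model with $d\le2$.*

The proof uses the dual form of weighted least squares. Suppose $A$ is positive definite and $V$ has full column rank. Let the columns of $N$ be an orthonormal basis of $(\operatorname{range}V)^\perp$, and put
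$$X_A=AV(V^\top AV)^{-1},\qquad X_0=V(V^\top V)^{-1}.$$
Since $V^\top(X_A-X_0)=0$, we can write $X_A=X_0-NY_A$. The equation $N^\top A^{-1}X_A=0$ determines $Y_A$. As $\Sigma(A)=X_A^\top X_A$, we get
$$\Sigma(A)=(V^\top V)^{-1}+Y_A^\top Y_A,\qquad Y_A=(N^\top A^{-1}N)^{-1}N^\top A^{-1}X_0.\tag{3}$$

**Proof of sufficiency.** Under (C2), $P_U\preceq A\preceq I$, so
$$\Sigma_a\preceq\Gamma_a^{-1}\preceq(V^\top P_UV)^{-1}.$$
The matrix $X=BV\Gamma_b^{-1}$ satisfies $(P_UV)^\top X=I$. The Gauss–Markov inequality then gives $\Sigma_b=X^\top X\succeq(V^\top P_UV)^{-1}$.

Under (C3), both $A$ and $B$ vanish on $\ker P_U$. Replace $E$ by the range of $P_U$ and $V$ by $P_UV$. On each summand $E_i$ we have $A=\alpha_iI$ and $B=\beta_iI$, so
$$A^{-1}=(1-\kappa)I+\kappa B^{-1}.$$
Put $M=N^\top B^{-1}N$, $R=N^\top B^{-1}X_0$ and $\tau=(1-\kappa)/\kappa$. Since $N^\top X_0=0$, equation (3) gives
$$\Sigma_b-\Sigma_a=R^\top\left[M^{-2}-(M+\tau I)^{-2}\right]R\succeq0.$$

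**Proof of necessity.** Suppose the inequality holds in all pairwise models with $d\le2$. By Theorem 1 it holds in all projection systems with $d\le2$ and nonsingular sensitivities. In particular (2) holds, and $b(\mathcal F)>0$ implies $a(\mathcal F)>0$. Write $o_a(\mathcal F)=1/a(\mathcal F)-1$, and likewise for $b$.

Use (1) with three up-sets: all blocks, $\mathcal F$ and $\mathcal H$. Assume first that all three have positive $b$-mass. Let the two columns of $V$ be an orthonormal basis of $\mathbf 1^\perp\subset\mathbb R^3$. By (3),
$$\Sigma_a=I+w_aw_a^\top,\qquad w_a=\sqrt3\,\frac{V^\top A^{-1}\mathbf 1}{\mathbf 1^\top A^{-1}\mathbf 1}.\tag{4}$$

The inequality $w_aw_a^\top\preceq w_bw_b^\top$ forces $w_a$ to be a multiple of $w_b$. Now
$$V^\top A^{-1}\mathbf 1=V^\top\big(0,o_a(\mathcal F),o_a(\mathcal H)\big)^\top,$$
and $V^\top$ is injective on vectors whose first coordinate is zero. Hence $(o_a(\mathcal F),o_a(\mathcal H))$ is a multiple of $(o_b(\mathcal F),o_b(\mathcal H))$.

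It follows that $o_a=\kappa o_b$ on all up-sets of positive $b$-mass, for a single $\kappa\ge0$. If $o_b$ vanishes on all of them, take $\kappa=0$. Inequality (2), with $\mathcal F$ the family of all blocks, shows that $\kappa\le1$.

If $\kappa=0$, the supersets of each block of $b$ have $a$-mass one. This is (C2).

Suppose $\kappa>0$, and choose $\mathcal F$ with $0<b(\mathcal F)<1$, so that $o_a(\mathcal F)>0$. We claim that no up-set $\mathcal H$ has $b(\mathcal H)=0<a(\mathcal H)$. If one did, the same test system would have $B=\operatorname{diag}(1,b(\mathcal F),0)$. Its sensitivity is nonsingular, since $e_3\notin\mathbf 1^\perp$. Letting the last diagonal entry decrease to zero in (4) gives $w_b=\sqrt3\,V^\top e_3$. This forces $o_a(\mathcal F)=0$, a contradiction.

Therefore, for every up-set,
$$a(\mathcal F)=\psi(b(\mathcal F)),\qquad \psi(t)=\frac{t}{t+\kappa(1-t)}.$$
The weight of a block is the mass of its supersets minus the mass of its proper supersets. Since $\psi$ is strictly increasing, the designs have the same blocks. If $\kappa=1$, they are equal.

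If $\kappa<1$, then $\psi$ is strictly concave. Suppose $S,T$ are incomparable blocks of $b$. Let $\mathcal F$ consist of the blocks contained in neither, and put $t=b(\mathcal F)$. Adding $S$, $T$ or both to $\mathcal F$ gives an up-set, so
$$\psi(t+b_S)-\psi(t)=a_S=\psi(t+b_T+b_S)-\psi(t+b_T).$$
This contradicts strict concavity. The blocks therefore form a chain, and (C3) holds. ∎

For two nested blocks, (C3) says that shifting weight to the larger one never hurts. This covers the generative–discriminative hybrids of Bouchard and Triggs (2004).

For three nested blocks the condition is restrictive. Starting from weights $(\frac13,\frac13,\frac13)$, the weights $(\frac15,\frac3{10},\frac12)$ are never worse in covariance. Doubling the weight of the largest block gives $(\frac14,\frac14,\frac12)$. This is never worse in generalized variance, but it increases the variance of some linear combination in a two-parameter model.

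For pseudolikelihood we can also settle the comparison of log-loss. Let $\operatorname{Risk}(a)=\frac12\operatorname{tr}(G_{[\ell][\ell]}\Sigma_a)$, the mean of the limiting law of $n\,\mathrm{KL}(p_{\theta^*}\|p_{\hat\theta_a})$.

**Corollary 1.** *Suppose $b$ has at least two blocks, none containing another, and that they cover $[\ell]$. Let $\delta$ be the maximum likelihood design.*

1. *$\Sigma_a\preceq\Sigma_b$ in every model exactly when $a\in\{b,\delta\}$.*
2. *$\operatorname{Risk}(a)\le\operatorname{Risk}(b)$ in every model exactly when $a=(1-t)b+t\delta$ for some $t\in[0,1]$.*

**Proof.** Part 1 follows from Theorem 3. When $d=1$, risk is proportional to variance. Since $b$ has one layer, Theorem 2 gives necessity in part 2.

For sufficiency, replace $V$ by $P_{[\ell]}V$ and reparametrize so that $V^\top V=I$. Put $\Delta=V^\top B^2V-\Gamma_b^2\succeq0$. For $t<1$ and $\tau=t/(1-t)$,
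$$2\operatorname{Risk}(a)=d+\operatorname{tr}\big(\Delta(\Gamma_b+\tau I)^{-2}\big).$$
This is nonincreasing in $\tau$ and tends to $d$, its value at $t=1$. ∎

### 3.4. Comparing Block Sizes

Let $\Sigma^{(k)}$ be the asymptotic covariance for the uniform design on blocks of size $k$. The theorem of Liang and Jordan gives $\Sigma^{(k)}\succeq\Sigma^{(\ell)}$. Up to closure, this is the only relation among these matrices.

**Theorem 4 (Arbitrary efficiency profiles).** *Let $\ell\ge2$. Let $\Omega_1,\dots,\Omega_\ell$ be positive definite $d\times d$ matrices with $\Omega_k\succ\Omega_\ell$ for $k<\ell$. Some pairwise model has $\Sigma^{(k)}=\Omega_k$ for every $k$. In that model, every design $a$ supported on blocks of size $k$ has $\Sigma_a\succeq\Omega_k$.*

**Proof.** By a linear reparametrization, assume $\Omega_\ell=I$. A permutation-invariant nested matrix $G$ has a Fisher information $F=G_{[\ell][\ell]}$, and matrices $\Gamma_k,J_k$ for the uniform designs with $k<\ell$. These data are linear in $G$. We first construct a positive semidefinite $G$ with prescribed data.

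Given symmetric $F\succ0$, $\Gamma_k$ and $J_k$, suppose that
$$J_k-\Gamma_kF^{-1}\Gamma_k\succ0\qquad(k<\ell).\tag{5}$$
Take independent centered Gaussian vectors $s,\eta_1,\dots,\eta_{\ell-1}$, where $s$ has covariance $F$ and $\eta_k$ has the covariance in (5). Put $m_k=\Gamma_kF^{-1}s+\eta_k$, which has covariance $J_k$. Define a symmetric block matrix $C$ by
$$C_{jk}=\frac{\ell}{j(\ell-k)}\left(\Gamma_j-\mathbb E\,m_jm_k^\top\right),\qquad 1\le j\le k<\ell.$$

Suppose also that $C\succ0$. For each $i\in[\ell]$, draw a centered Gaussian vector $(\xi_{1,i},\dots,\xi_{\ell-1,i})$ with covariance $C$, independently of everything else. Let $\bar\xi_k$ be the average of $\xi_{k,i}$ over $i$, and define
$$\tilde u_{[\ell]}=s,\qquad \tilde u_S=m_k+\sum_{i\in S}(\xi_{k,i}-\bar\xi_k)\quad(|S|=k<\ell).$$
For $S\subseteq T$ of sizes $j\le k<\ell$,
$$\mathbb E\,\tilde u_S\tilde u_T^\top=\mathbb E\,m_jm_k^\top+\Big(j-\frac{jk}{\ell}\Big)C_{jk}=\Gamma_j,\qquad \mathbb E\,\tilde u_Ss^\top=\Gamma_j.$$
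The average of $\tilde u_S$ over blocks of size $k$ is $m_k$. Thus the covariance of $(\tilde u_S)$ is nested, is permutation invariant, and has the prescribed data.

Now choose
$$F=I,\qquad \Gamma_k=h_kI,\qquad J_k=h_k^2\Omega_k,\qquad h_k=\frac{\varepsilon k^2}{\ell-k}.$$
Condition (5) holds because $\Omega_k\succ I$. Moreover,
$$C_{jk}=\varepsilon\ell\,\frac{\min(j,k)}{(\ell-j)(\ell-k)}\,I+O(\varepsilon^2).$$
The matrix $(\min(j,k))$ is positive definite, so we can fix $\varepsilon>0$ with $C\succ0$.

To make $G$ positive definite, use the positive definite, permutation-invariant nested matrix $G^0$ in (6) of the Appendix. The conditions $F\succ0$, (5) and $C\succ0$ are open. We may therefore subtract a small positive multiple of the data of $G^0$, carry out the construction, and add the same multiple of $G^0$ back. Theorem 1 realizes the result, and $\Sigma^{(k)}=\Gamma_k^{-1}J_k\Gamma_k^{-1}=\Omega_k$.

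Finally, all designs on blocks of size $k$ have sensitivity $\Gamma_k$. For each vector $t$, the function $a\mapsto t^\top J_at$ is convex and permutation invariant, so the uniform design minimizes it. ∎

For example, with any $\ell\ge3$, single-site pseudolikelihood can be $99\%$ efficient while efficiency falls strictly with block size, reaching $1\%$ at size $\ell-1$.

## 4. A Simple Graphical Model

The models from Theorem 1 can have large alphabets, but a reversal already occurs with three real variables. Let $z\sim N(\theta\mathbf 1,K^{-1})$, with known precision
$$K=\begin{pmatrix}1&-\rho&0\\-\rho&2&-\rho\\0&-\rho&1\end{pmatrix},\qquad 0<\rho<1.$$
This is a conditional autoregression on a path. With $q=(1,2,1)^\top$, we have $K\mathbf 1=(1-\rho)q$.

The composite score is proportional to $c^\top K(z-\theta\mathbf 1)$, where $c=\sum_Sa_SK_{SS}^{-1}q_S$ and each summand is padded with zeros. The estimator is linear, and $n$ times its variance is exactly $c^\top Kc/(c^\top K\mathbf 1)^2$.

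For the uniform design on singletons, $c\propto\mathbf 1$. This is maximum likelihood, with $\Sigma^{(1)}=1/(4(1-\rho))$. For pairs,
$$c\propto(4+2\rho-\rho^2,\ 4+2\rho,\ 4+2\rho-\rho^2)^\top.$$
With this scaling, $c^\top Kc\to2$ and $c^\top q\to22$ as $\rho\to1$. Hence
$$\frac{\Sigma^{(2)}}{\Sigma^{(1)}}\sim\frac{2}{121(1-\rho)}\longrightarrow\infty.$$

## 5. Related Work and Discussion

Larger blocks are commonly used to trade computation for accuracy (Asuncion et al., 2010; Dillon & Lebanon, 2010). Li et al. (2024) prove that larger masks never increase asymptotic covariance when each example receives one uniformly random mask of a given size. That estimator has covariance $\Gamma_k^{-1}$. Theorem 4 shows that their monotonicity does not survive averaging over all masks, although it remains true of the upper bound $\Gamma_k^{-1}\succeq\Sigma^{(k)}$.

Individual reversals are known. Xu, Reid and Xu (2016) give marginal composite likelihoods that become less efficient when components are added or enlarged. Theorems 2 and 3 decide, for every pair of block conditional designs, whether a reversal exists.

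Bryan, Zhou and Li (2024) characterize the diagonal weights that improve on ordinary least squares in generalized variance. Lemma 1 and the two-point condition (2) correspond to their results. The additional work here is to show that such test problems arise from actual conditional likelihoods, and to handle the noncommuting projections of incomparable blocks. The construction in Theorem 1 borrows the idea of sharing a secret separately within each authorized set (Ito, Saito & Nishizeki, 1987).

Our necessity statements range over all finite alphabets and positive base measures. A narrower class, such as binary Ising models, may admit further comparisons. Dominance in log-loss lies between the orders of Theorems 2 and 3. We have determined it for the designs in Corollary 1, but not in general.

## Appendix: Proofs

**Proof of Theorem 1.** The matrix
$$G^0_{ST}=(2^{|S\cap T|}-1)I_d\tag{6}$$
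is nested. It equals $(ZZ^\top)\otimes I_d$, where $Z_{SR}=\mathbf 1[R\subseteq S]$ is unitriangular when blocks are ordered by size. It is therefore positive definite. Adding small multiples of $G^0$ reduces the second assertion to the first. Fix a positive definite nested $G$.

*Step 1: Subspaces with the right projections.* Choose vectors $g_{T,c}$, indexed by blocks $T$ and $c\in[d]$, with Gram matrix $G$. They form a basis of a Euclidean space $E_0$. Define $v_c\in E_0$ by
$$\langle g_{T,c'},v_c\rangle=(G_{TT})_{c'c}\quad\text{for all }T,c',$$
and let $V$ have columns $v_c$. Put $W_S=\operatorname{span}\{g_{T,c}:T\subseteq S,\ c\in[d]\}$. Nestedness says that $v_c-g_{S,c}\perp W_S$. Hence the projection of $v_c$ onto $W_S$ is $g_{S,c}$.

*Step 2: Dividing the subspaces among variables.* For each $(T,c)$, adjoin a new orthogonal summand $N_{T,c}$ of dimension $|T|-1$. Choose in it vectors $n_{T,c,i}$, $i\in T$, that sum to zero and whose proper subfamilies are linearly independent. The vertices of a centered simplex will do. For $\varepsilon>0$, assign to variable $i$ the vectors
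$$h_{T,c,i}=n_{T,c,i}+\varepsilon g_{T,c}\qquad(T\ni i,\ c\in[d]).$$
For fixed $(T,c)$, these $|T|$ vectors span $\mathbb Rg_{T,c}\oplus N_{T,c}$. All of them together form a basis of the enlarged space $E$.

Let $P_S^\varepsilon$ project onto the span of the vectors assigned to variables in $S$. That span has a basis consisting of:

- $g_{T,c}$ and a fixed basis of $N_{T,c}$, for $T\subseteq S$;
- $h_{T,c,i}$, for $T\not\subseteq S$ and $i\in T\cap S$.

As $\varepsilon\to0$, this basis converges to a linearly independent family, because $T\cap S$ is a proper subset of $T$ in the second case. The limiting span is the sum of $W_S$ and a subspace orthogonal to $E_0$. Therefore $P_S^\varepsilon v_c\to g_{S,c}$.

*Step 3: A Gaussian model.* Let $H$ be the invertible matrix with columns $h_{T,c,i}$. Consider the densities proportional to
$$\exp\{-\tfrac12\|Hy\|^2+\theta^\top V^\top Hy\},$$
with $\theta^*=0$. Let $z_i$ collect the coordinates of $y$ assigned to variable $i$. The base density has only pairwise interactions, and the feature $\phi=V^\top Hy$ is additive.

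At $\theta^*$, the vector $\xi=Hy$ is standard Gaussian on $E$. Knowing $z_{-S}$ is equivalent to knowing $\xi$ modulo the range of $P_S^\varepsilon$, that is, to knowing $(I-P_S^\varepsilon)\xi$. Thus $u_S=V^\top P_S^\varepsilon\xi$. The score covariances are $V^\top P_S^\varepsilon P_T^\varepsilon V$, which converge to $G_{ST}$.

*Step 4: Finite alphabets.* Fix $\varepsilon$, and restrict every coordinate of $y$ to $m^{-1}\mathbb Z\cap[-m,m]$. This gives a finite pairwise model. By convergence of Gaussian Riemann sums, its law tends to the Gaussian law as $m\to\infty$, with bounded fourth moments.

Each conditional mean $\mathbb E[\phi\mid z_{-S}]$ is a ratio of Riemann sums, defined for all real $z_{-S}$. It converges to its Gaussian counterpart uniformly on compact sets. The block scores therefore converge jointly in law. Conditional Jensen gives $\mathbb E\|u_S\|^4\le16\,\mathbb E\|\phi\|^4$, so their covariances converge too.

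*Step 5: Exact realization.* Let $\mathcal R$ be the set of score covariances of finite pairwise models with $\theta^*=0$. Given two such models, take their independent product, with variables $(z_i,z_i')$ and feature $\sqrt t\,\phi+\sqrt{1-t}\,\phi'$. Its score covariance is the convex combination of the two with weights $t$ and $1-t$. Thus $\mathcal R$ is convex.

By Steps 1–4, the closure of $\mathcal R$ contains all positive definite nested matrices. These form a nonempty open subset of the vector space of nested matrices. A convex set in finite dimensions has the same relative interior as its closure (Rockafellar, 1970, Theorem 6.3). Hence $G\in\mathcal R$. ∎

**Proof of Lemma 1.** Put $f(x)=\log\det(V^\top e^{\operatorname{diag}x}V)$. Let $Q$ be the orthogonal projection onto the range of $e^{\operatorname{diag}x/2}V$. Differentiation gives $\partial_k\partial_lf=Q_{kk}\mathbf 1[k=l]-Q_{kl}^2$. Since $\sum_lQ_{kl}^2=Q_{kk}$,
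$$g^\top\nabla^2f(x)\,h=\tfrac12\sum_{k,l}Q_{kl}^2(g_k-g_l)(h_k-h_l).$$
This is nonnegative when $g$ and $h$ are similarly ordered.

Take $g_k=\log D_{kk}$ and $x_k(t)=\log A_{kk}+tg_k$. These vectors are similarly ordered for $t\ge0$. We have $\log\det\Sigma(AD^t)=f(2x(t))-2f(x(t))$, whose derivative in $t$ is
$$2\int_1^2g^\top\nabla^2f(\tau x(t))\,x(t)\,d\tau\ge0.$$
Integrate over $t\in[0,1]$. ∎
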